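\documentclass[11pt,reqno]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\energy}{\mathrm{E}}
\newcommand{\length}{\mathrm{L}}
\newcommand{\avg}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\pl}{\gamma_N^{*\mathrm{pl}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[One-sided superconvergence of discrete energy minimization]{One-Sided Superconvergence of Discrete Energy Minimization\\ for Minimal Geodesics:\\ Sharp Worst-Case Bounds for the Midpoint Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

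\begin{abstract}
The squared Riemannian distance between two closed sets in $\R^D$, one of them bounded, can be approximated by minimizing the midpoint-rule energy of a chain of $N$ segments. For uniformly elliptic smooth metrics with a given Lipschitz constant, the discrete minimum is known to exceed the squared distance by at most $O(N^{-1})$. We show that the exact worst-case order is $N^{-3/2}$. More precisely, for ellipticity constants $c_1<c_2$, Lipschitz constant $L_H$ and distance at most $R$, the largest possible excess is
\[
\tfrac{4\sqrt2}{15}\,L_H^{1/2}c_1^{-3/4}R^{5/2}N^{-3/2}+O(N^{-2}).
\]
The half-integer exponent comes from boundary layers of about $N^{1/2}$ segments. We also determine the worst-case order under a H\"older bound of any order $\alpha\in(0,2]$. The exponent is $1+\alpha/2$ above a threshold, which is $2/3$ for $D=1$ and $2\sqrt2-2$ for $D\ge2$. Below the threshold it is $2\alpha$ and $2\alpha/(2-\alpha)$, respectively. As an application, in the Lipschitz class with set-to-set endpoints, we find the exact leading term of the worst-case error in the energy and squared length of the linearly interpolated minimizer.
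\end{abstract}

\maketitle

\section{Introduction}

Shortest paths for a Riemannian metric are needed in image analysis, motion planning and the study of shape spaces. They are often computed by replacing the energy of a curve with a sum over $N$ segments and minimizing over the nodes; see \cite{RW15,Kit25} and the references there. The length of any admissible curve bounds the distance from above. To obtain a bound from below, one needs to know by how much the discrete minimum can exceed the true one.

Kitaoka \cite[Theorem 1.1]{Kit25} studied the scheme that evaluates the metric at the midpoint of each segment. For uniformly elliptic smooth metrics with a Lipschitz bound, that theorem states that the discrete minimum $m_N$ and the distance $d$ satisfy
\begin{equation}\label{eq:known}
d^2-CN^{-1/2}\le m_N\le d^2+CN^{-1}.
\end{equation}
The upper bound looks optimal. It comes from sampling a minimal geodesic at equally spaced times, and the midpoint rule has only order one for Lipschitz integrands. However, the nodes of the discrete problem are free to slide along the geodesic. We prove that this freedom gains exactly half an order, and we compute the optimal constant. We then find the optimal exponent on the H\"older scale, and the optimal leading terms in the remaining estimates of \cite{Kit25} for this scheme.

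To state the results we fix $D\ge1$, constants $0<c_1<c_2$ and $L_H,R>0$, and an exponent $\alpha\in(0,2]$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. We consider smooth metrics $g_x(u,u)=u^\top H(x)u$ on $\R^D$ with
\[
c_1|u|^2\le g_x(u,u)\le c_2|u|^2
\]
which satisfy, for all $x,y$ and all unit vectors $u$,
\begin{equation}\label{eq:holder}
\begin{aligned}
\|H(x)-H(y)\|&\le L_H|x-y|^{\min\{\alpha,1\}},\\
\|\partial_uH(x)-\partial_uH(y)\|&\le L_H|x-y|^{\alpha-1}\quad\text{if }\alpha>1.
\end{aligned}
\end{equation}
The energy and length of a piecewise $C^1$ curve $\gamma\colon[0,1]\to\R^D$ are
\[
\energy^g(\gamma)=\int_0^1g_\gamma(\dot\gamma,\dot\gamma)\,dt,\qquad
\length^g(\gamma)=\int_0^1g_\gamma(\dot\gamma,\dot\gamma)^{1/2}\,dt.
\]
Let $X^{(0)},X^{(1)}\subset\R^D$ be non-empty closed sets, one of them bounded, and let $d$ be the infimum of the lengths of curves from $X^{(0)}$ to $X^{(1)}$. We denote by $\cP_\alpha$ the set of all such triples $(g,X^{(0)},X^{(1)})$ with $d\le R$. The case $\alpha=1$ is the setting of \cite{Kit25}. Put $h=1/N$ and
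\[
W(x,y):=g_{\frac{x+y}2}(y-x,y-x),\qquad
m_N:=\min_{\substack{x_0,\dots,x_N\in\R^D\\ x_0\in X^{(0)},\ x_N\in X^{(1)}}}N\sum_{n=0}^{N-1}W(x_n,x_{n+1}).
\]
The sum is the functional $\energy^g_{\mathrm{tra},N}$ of \cite{Kit25}, where it is called the trapezoidal rule; we call it the midpoint rule. The minimum is attained \cite[Proposition 7.1]{Kit25}. We write $\pl$ for the piecewise linear curve that passes through the nodes of a global minimizer at the times $nh$. Finally, set
\[
K:=c_1^{-1/2}R,\qquad \Lambda:=L_HK^3,\qquad \kappa:=\frac{4\sqrt2}{15}.
\]
Unless stated otherwise, the positive constants $c,C$ and those implied by $O(\cdot)$ depend only on $D,\alpha,c_1,c_2,L_H,R$, and $N$ is large in terms of these quantities.

The sharp form of the upper bound in \eqref{eq:known} is as follows.

\begin{theorem}\label{thm:lip}
In every dimension,
\[
\sup_{\cP_1}\,(m_N-d^2)=\frac{4\sqrt2}{15}\,\frac{R\,\Lambda^{1/2}}{N^{3/2}}+O(N^{-2}).
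\]
The same holds if $X^{(0)}$ and $X^{(1)}$ are required to be single points.
\end{theorem}

In particular, the global discrete minimum bounds $d^2$ from below up to $O(N^{-3/2})$, using only a Lipschitz bound on the metric.

The proof of Theorem \ref{thm:lip} has two parts. For the upper bound, we shift all nodes along a minimal geodesic by a common random fraction of a step, which cancels the first-order quadrature error on average. Since the two end nodes cannot be shifted, the shift is switched on over $k$ steps. This costs $h/k$ in energy and leaves a quadrature error $kh^2$, and the two balance at $k\approx N^{1/2}$. For the lower bound, we construct a metric shaped like a sawtooth clipped by a parabola. An integral inequality shows that for this metric no motion of the nodes does better, to leading order.

For general $\alpha$, a second source of error appears. Define
\begin{equation}\label{eq:beta}
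\beta:=\begin{cases}1,&\alpha\ge1,\\ \alpha,&\alpha<1,\ D=1,\\ \alpha/(2-\alpha),&\alpha<1,\ D\ge2,\end{cases}
\qquad\quad \rho:=\min\Bigl\{1+\frac\alpha2,\ 2\beta\Bigr\}.
\end{equation}

\begin{theorem}\label{thm:holder}
For every $\alpha\in(0,2]$, every $D\ge1$ and all large $N$,
\[
cN^{-\rho}\le\sup_{\cP_\alpha}\,(m_N-d^2)\le CN^{-\rho}.
\]
The same holds if $X^{(0)}$ and $X^{(1)}$ are required to be single points.
\end{theorem}

Thus $\rho=1+\alpha/2$ exactly when $\alpha\ge2/3$ for $D=1$, and exactly when $\alpha\ge2\sqrt2-2$ for $D\ge2$. For every $\alpha<2$ we have $\rho>\alpha$, whereas the error in the opposite direction can be of order $N^{-\alpha}$ (Remark \ref{rem:other}). This is the sense in which the superconvergence is one-sided.

The term $2\beta$ comes from oscillations of the geodesic at the scale of the mesh. To show that it is needed, we construct metrics for which such oscillations raise the discrete energy wherever the nodes are placed.

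Theorem \ref{thm:lip} also determines how far the other estimates in \cite[Theorems 1.1 and 1.2]{Kit25} can be improved.

\begin{theorem}\label{thm:recon}
In every dimension, and for any choice of the global discrete minimizers,
\begin{align*}
\sup_{\cP_1}\,(d^2-m_N)&=\frac{\Lambda}{4N}+O(N^{-2}),\\
\sup_{\cP_1}\,\bigl(\energy^g(\pl)-d^2\bigr)&=\frac{\Lambda}{4N}+O(N^{-3/2}),\\
\sup_{\cP_1}\,\bigl(\length^g(\pl)^2-d^2\bigr)&=\frac{\Lambda}{4N}+O(N^{-3/2}).
\end{align*}
\end{theorem}

The reconstruction error is the sum of $\energy^g(\pl)-m_N$ and $m_N-d^2$. Theorem \ref{thm:lip} shows that the second term does not contribute to the worst-case leading constant. Our example for the last two lines uses a two-point set $X^{(1)}$.

All three theorems concern the worst case over a class, and the extremal metrics depend on $N$ when $\alpha<2$. This dependence cannot be avoided within metrics having bounded first and second derivatives: for any fixed such metric, Theorem \ref{thm:holder} with $\alpha=2$ gives $m_N\le d^2+O(N^{-2})$.

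Section \ref{sec:related} discusses earlier work. Section \ref{sec:regularity} collects regularity estimates for minimal geodesics, and Section \ref{sec:local} uses them to analyze the error of a single segment. The upper bounds in Theorems \ref{thm:lip} and \ref{thm:holder} are proved in Section \ref{sec:upper} and the lower bounds in Section \ref{sec:lower}. Section \ref{sec:recon} contains the proof of Theorem \ref{thm:recon}.

\section{Related work}\label{sec:related}

\subsection*{Discrete energy minimization}
For fixed endpoints and third-order consistent discretizations, Rumpf and Wirth proved that the discrete minimum is $d^2+O(N^{-1})$, and that the steps of a minimizer have length $O(N^{-1})$ \cite[Theorems 4.5 and 4.6]{RW15}. Kitaoka \cite{Kit25} treated set-to-set endpoints and obtained $O(N^{-1/2})$ for the reconstructed curves. Inserting the step bound of \cite{RW15} into the proof of \cite[Proposition 7.9]{Kit25} already improves this to $O(N^{-1})$ for fixed endpoints. The contribution of Theorem \ref{thm:recon} is therefore the exact leading term. Table \ref{tab:comparison} gives a summary.

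\subsection*{Minimization of action functionals}
For the Freidlin--Wentzell action with multiplicative noise, Hong, Jin and Sheng \cite{HJS25} proved convergence of the discrete minimum with order $1/2$. Jin \cite{Jin26} improved the order to one for $C^1$ coefficients and showed that it is sharp. In that scheme the diffusion matrix is evaluated at left endpoints, which creates a first-order bias; compare Remark \ref{rem:other}. In \cite{RW15,Kit25,Jin26} the discrete minimum is bounded above by sampling a continuous minimizer on the given time grid. We know of no earlier upper bound that improves on the worst-case order of the quadrature rule.

\subsection*{Origins of the methods}
Random shifts of a quadrature grid go back to Cranley and Patterson \cite{CP76}. Here they serve only to prove that a good competitor exists. The exponent $3/2$ also occurs in Bakhvalov's rate $N^{-\alpha-1/2}$ for randomized integration \cite{Bak59}, but that rate comes from a variance estimate and agrees with $N^{-1-\alpha/2}$ only at $\alpha=1$. Our boundary layer is analogous to a kink in the Frenkel--Kontorova model \cite{BK04}, whose energy scales as the square root of the strength of the periodic potential. The regularity $C^{1,\alpha/(2-\alpha)}$ of minimal geodesics of $\alpha$-H\"older metrics is due to Lytchak and Yaman \cite{LY06}. We include a proof because we need uniform constants.

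\begin{table}[t]
\centering\small
\begin{tabular}{|p{3.7cm}|p{4.5cm}|p{4.9cm}|}
\hline
Quantity & \cite{RW15}, \cite{Kit25} & Worst case proved here\\ \hline
$m_N-d^2$, $\alpha=1$ & $O(N^{-1})$ & $\kappa R\Lambda^{1/2}N^{-3/2}+O(N^{-2})$\\ \hline
$m_N-d^2$, $0<\alpha\le2$ & $O(N^{-1})$ for $\alpha\ge1$ & exact order $N^{-\rho}$\\ \hline
$d^2-m_N$, $\alpha=1$ & $O(N^{-1})$ for points, $O(N^{-1/2})$ for sets & $\Lambda/(4N)+O(N^{-2})$\\ \hline
Excess energy and squared length of $\pl$, $\alpha=1$ & $O(N^{-1/2})$ in \cite{Kit25} & $\Lambda/(4N)+O(N^{-3/2})$\\ \hline
\end{tabular}
\caption{Error bounds for the midpoint rule.}\label{tab:comparison}
\end{table}

\section{Regularity of minimal geodesics}\label{sec:regularity}

In Sections \ref{sec:regularity}--\ref{sec:upper} we fix a triple in $\cP_\alpha$. By \cite[Propositions 3.1, 3.3 and 6.3]{Kit25}, the energy has a minimizer $\gamma$ among piecewise $C^1$ curves from $X^{(0)}$ to $X^{(1)}$, and $\gamma$ is a geodesic with $g_\gamma(\dot\gamma,\dot\gamma)=d^2$. We write
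\[
v:=\dot\gamma,\qquad p:=H(\gamma)v,\qquad \mu:=\min\{\alpha,1\}.
\]
Note that $|v|\le K$ and $\beta\le\mu\le2\beta$.

\begin{proposition}\label{prop:reg}
For $s,t\in[0,1]$ we have
\[
|v(s)-v(t)|+|p(s)-p(t)|\le C|s-t|^\beta.
\]
If $\alpha>1$, then also $|\dot v(s)-\dot v(t)|\le C|s-t|^{\alpha-1}$.
\end{proposition}

\begin{proof}
Since $\beta\le\mu$, the estimate for $p$ follows from that for $v$. If $\alpha\ge1$, the Christoffel symbols are bounded by $C$, and for $\alpha>1$ their $(\alpha-1)$-H\"older seminorms are also bounded by $C$. Both claims then follow from the geodesic equation. If $\alpha<1$ and $D=1$, we use $v=\pm d\,H(\gamma)^{-1/2}$, where the sign is constant.

Suppose that $\alpha<1$ and $D\ge2$. Let $I\subset[0,1]$ be a closed interval of length $\ell$, let $v_I$ be the mean of $v$ on $I$, and put $\omega^2=\ell^{-1}\int_I|v-v_I|^2$. Then $\omega\le K$. The affine path $\zeta$ on $I$ with the same endpoints as $\gamma|_I$ satisfies $|\gamma-\zeta|\le\ell\omega$. By minimality of $\gamma$,
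\[
\int_Ig_\gamma(v,v)\le\int_Ig_\zeta(v_I,v_I)\le\int_Ig_\gamma(v_I,v_I)+C\ell(\ell\omega)^\alpha.
\]
On the other hand, fix $t_0\in I$. Since $\int_I(v-v_I)=0$,
\begin{align*}
\int_I\bigl(g_\gamma(v,v)-g_\gamma(v_I,v_I)\bigr)
&=\int_Ig_\gamma(v-v_I,v-v_I)+2\int_I(g_\gamma-g_{\gamma(t_0)})(v_I,v-v_I)\\
&\ge c_1\ell\omega^2-C\ell^{1+\alpha}\omega.
\end{align*}
Hence $\omega^2\le C\ell^\alpha(\omega^\alpha+\omega)\le C\ell^\alpha\omega^\alpha$, that is, $\omega\le C\ell^\beta$.

We finish with Campanato's iteration. If $J$ is one half of $I$, then $|v_J-v_I|\le2\omega\le C\ell^\beta$. Summing along successive halves that shrink to a point $t\in I$ gives $|v(t)-v_I|\le C\ell^\beta$. Now take $I=[s,t]$.
\end{proof}

We write $\Delta_rv(\sigma):=v(\sigma+r)-2v(\sigma)+v(\sigma-r)$.

\begin{lemma}\label{lem:parts}
Let $0\le r\le s_1\le s_2\le1-r$, and let $P\colon[s_1,s_2]\to\R^D$ have supremum norm and $\beta$-H\"older seminorm at most $C$. Then
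\[
\int_{s_1}^{s_2}P(\sigma)\cdot\Delta_rv(\sigma)\,d\sigma=O(r^{2\beta}).
\]
\end{lemma}

\begin{proof}
Put $w(\sigma)=v(\sigma+r)-v(\sigma)$, so that $w=O(r^\beta)$ and $\Delta_rv(\sigma)=w(\sigma)-w(\sigma-r)$. If $s_2-s_1<r$, the integral is $O(r^{1+\beta})$. Otherwise it equals
\[
\int_{s_1}^{s_2-r}\bigl(P(\sigma)-P(\sigma+r)\bigr)\cdot w(\sigma)\,d\sigma+\int_{s_2-r}^{s_2}P\cdot w\,d\sigma-\int_{s_1-r}^{s_1}P(\sigma+r)\cdot w(\sigma)\,d\sigma,
\]
which is $O(r^{2\beta}+r^{1+\beta})$. Since $\beta\le1$, the lemma follows.
\end{proof}

\section{Error of the midpoint rule along a minimal geodesic}\label{sec:local}

For $\ell>0$ and $[\sigma-\ell/2,\sigma+\ell/2]\subset[0,1]$, define the error of one segment by
\[
e(\sigma,\ell):=\ell^{-2}\,W\bigl(\gamma(\sigma-\ell/2),\gamma(\sigma+\ell/2)\bigr)-d^2.
\]
This section shows that for $\alpha<2$ it obeys a better bound on average over $\sigma$ than at a single point.

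\begin{proposition}\label{prop:local}
The following estimates hold.
\begin{enumerate}
\item[(i)] $|e(\sigma,\ell)|\le C\ell^\alpha$.
\item[(ii)] If $\ell/2\le s_1\le s_2\le1-\ell/2$, then $\bigl|\int_{s_1}^{s_2}e(\sigma,\ell)\,d\sigma\bigr|\le C\ell^{2\beta}$.
\item[(iii)] If $\alpha=1$, there is a $\Lambda$-Lipschitz function $F$ on $[0,1]$ such that
\[
e(\sigma,\ell)=F(\sigma)-\frac1\ell\int_{\sigma-\ell/2}^{\sigma+\ell/2}F(s)\,ds+O(\ell^2)\quad\text{for all }\sigma,\ell.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\bar x(\sigma)$ be the Euclidean midpoint of $\gamma(\sigma\pm\ell/2)$, and let $\bar v(\sigma)$ be the mean of $v$ on $[\sigma-\ell/2,\sigma+\ell/2]$. Then $e=g_{\bar x}(\bar v,\bar v)-d^2$, and
\begin{equation}\label{eq:means}
\bar v-v=\frac1\ell\int_0^{\ell/2}\Delta_rv\,dr,\qquad \frac{d\bar x}{d\sigma}-v=\frac12\Delta_{\ell/2}v.
\end{equation}
Proposition \ref{prop:reg} gives $|\bar x-\gamma|\le C\ell^{1+\beta}$ and $|\bar v-v|\le C\ell^\beta$. Therefore
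\begin{equation}\label{eq:expand}
e(\sigma,\ell)=2p(\sigma)\cdot\bigl(\bar v(\sigma)-v(\sigma)\bigr)+O\bigl(\ell^{2\beta}+\ell^{\mu(1+\beta)}\bigr).
\end{equation}
By \eqref{eq:beta}, $\mu(1+\beta)=2\beta$ unless $D=1$ and $\alpha<1$.

(i) If $\alpha>1$, then $\Delta_rv=O(r^\alpha)$, and we conclude from \eqref{eq:means} and \eqref{eq:expand}. Let $\alpha\le1$. Since $\gamma$ has constant speed,
\[
2p(\sigma)\cdot(v(s)-v(\sigma))=-(g_{\gamma(s)}-g_{\gamma(\sigma)})(v(s),v(s))-g_{\gamma(\sigma)}\bigl(v(s)-v(\sigma),v(s)-v(\sigma)\bigr).
\]
The right-hand side is $O(|s-\sigma|^\alpha)$ because $2\beta\ge\alpha$. Average over $s$ and use \eqref{eq:expand}.

(ii) When $\mu(1+\beta)=2\beta$, this follows from \eqref{eq:means}, \eqref{eq:expand} and Lemma \ref{lem:parts} with $P=p$.

It remains to treat $D=1$ and $\alpha<1$. After a reflection we may assume $v\ge0$. Put $a=H^{1/2}$, so that $a(\gamma)v=d$, and put $q=a(\bar x)\bar v-d$. Then $q=O(\ell^\alpha)$ and $e=2dq+O(\ell^{2\alpha})$. Moreover,
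\[
q=a(\bar x)\Bigl(\bar v-\frac{d\bar x}{d\sigma}\Bigr)+\frac{d}{d\sigma}\int_{\gamma(\sigma)}^{\bar x(\sigma)}a(x)\,dx.
\]
The integral of the first term over $[s_1,s_2]$ is $O(\ell^{2\alpha})$, by \eqref{eq:means} and Lemma \ref{lem:parts} with $P=a(\bar x)$. The integral of the second term is $O(\ell^{1+\alpha})$, since $|\bar x-\gamma|\le C\ell^{1+\alpha}$.

(iii) Let $F(t)=-2\int_0^tp\cdot\dot v$. Differentiating $v^\top H(\gamma)v=d^2$ gives $\dot F=v^\top(\partial_vH)(\gamma)\,v$, so $|\dot F|\le L_HK^3=\Lambda$. Since $\dot p$ and $\dot v$ are bounded by $C$,
\[
2p(\sigma)\cdot(v(s)-v(\sigma))=F(\sigma)-F(s)+O(|s-\sigma|^2).
\]
Average over $s$ and use \eqref{eq:expand}.
\end{proof}

\section{Upper bounds via shifted nodes}\label{sec:upper}

For a sequence $(\theta_n)$ we write $\bar\theta_n=(\theta_n+\theta_{n+1})/2$, and similarly for other sequences. Sums over $n$ run from $0$ to $N-1$ unless indicated otherwise.

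\subsection{A family of competitors}
Suppose that $\theta_0=\theta_N=0$ and that $\delta_n:=\theta_{n+1}-\theta_n$ satisfies $|\delta_n|\le1/2$. The times $h(n+\theta_n)$ divide $[0,1]$ into intervals with lengths and centers
\[
\ell_n=h(1+\delta_n),\qquad\sigma_n=h(n+\tfrac12+\bar\theta_n).
\]
The nodes $\gamma(h(n+\theta_n))$ are admissible and $\sum\delta_n=0$. Hence
\begin{equation}\label{eq:competitor}
m_N-d^2\le R^2h\sum_n\delta_n^2+h\sum_n(1+\delta_n)^2e(\sigma_n,\ell_n).
\end{equation}

Let $0<\varepsilon\le1/2$, and suppose that $k:=\lceil\sqrt2/\varepsilon\rceil<N/2$. For $\xi\in[-1/2,1/2]$ define
\[
r_\xi(y):=\Bigl(|\xi|^{1/2}-\frac{\varepsilon y}2\Bigr)_+^2\quad(y\ge0),\qquad
\theta_n:=\sgn(\xi)\bigl(|\xi|-r_\xi(n)-r_\xi(N-n)\bigr).
\]
The function $r_\xi$ decreases from $|\xi|$ to $0$ and vanishes for $y\ge k$. Thus $\theta_0=\theta_N=0$, and $\theta_n=\xi$ for $k\le n\le N-k$. Also $|\theta_n|\le1/2$, $|\delta_n|\le\varepsilon$ and $\sum|\delta_n|\le1$. We write $\avg$ for the average over $\xi\in[-1/2,1/2]$.

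\begin{lemma}\label{lem:moments}
We have $\avg\,\delta_n=0$ for every $n$, and
\[
\avg\sum_n\delta_n^2\le\frac{\kappa\varepsilon}2,\qquad \avg\sum_n|\bar\theta_n-\xi|\le\frac\kappa{2\varepsilon}+\frac12.
\]
\end{lemma}

\begin{proof}
The first claim holds because $\theta_n$ is odd in $\xi$. We have $(r_\xi')^2=\varepsilon^2r_\xi$ and $\int_0^\infty r_\xi=\frac2{3\varepsilon}|\xi|^{3/2}$. By the Cauchy--Schwarz inequality and the monotonicity of $r_\xi$,
\[
\sum_n\delta_n^2\le2\int_0^\infty(r_\xi')^2=\frac{4\varepsilon}3|\xi|^{3/2},\qquad
\sum_n|\bar\theta_n-\xi|=r_\xi(0)+2\sum_{n\ge1}r_\xi(n)\le\frac12+\frac4{3\varepsilon}|\xi|^{3/2}.
\]
Finally, $\frac43\avg|\xi|^{3/2}=\frac43\cdot\frac{\sqrt2}{10}=\frac\kappa2$.
\end{proof}

\subsection{Proof of the upper bounds}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:holder}]
Take $\varepsilon=4h^{\alpha/2}$. Then $\varepsilon\le1/2$ and $k<N/2$ for large $N$. We average \eqref{eq:competitor} over $\xi$. For $k\le n<N-k$ we have $\delta_n=0$ and $\sigma_n=h(n+\frac12+\xi)$. By Proposition \ref{prop:local}(ii), these indices contribute
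\[
\int_{kh}^{1-kh}e(\sigma,h)\,d\sigma=O(h^{2\beta})
\]
to the average of the last term. By Proposition \ref{prop:local}(i), each of the other $2k$ indices contributes $O(h^{1+\alpha})$. Together with Lemma \ref{lem:moments}, this gives
\[
m_N-d^2\le C\bigl(h\varepsilon+h^{1+\alpha}/\varepsilon+h^{2\beta}\bigr)\le Ch^\rho.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:lip}]
Take $\varepsilon=(\Lambda h)^{1/2}/R$, which is admissible for large $N$. By Proposition \ref{prop:local}(i),(iii) and $\sum|\delta_n|\le1$,
\[
h\sum_n(1+\delta_n)^2e(\sigma_n,\ell_n)=\sum_n\ell_ne(\sigma_n,\ell_n)+O(h^2)=\sum_n\ell_nF(\sigma_n)-\int_0^1F+O(h^2).
\]
Since $|\sigma_n-nh|\le h$,
\[
\sum_n\ell_nF(\sigma_n)=h\sum_nF(\sigma_n)+h\sum_n\delta_nF(nh)+O(h^2),
\]
and the sum $\sum\delta_nF(nh)$ has average zero. Furthermore, $\int_0^1F=h\sum_n\avg F(h(n+\frac12+\xi))$. Averaging \eqref{eq:competitor} and using that $F$ is $\Lambda$-Lipschitz, we obtain
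\[
m_N-d^2\le R^2h\,\avg\sum_n\delta_n^2+\Lambda h^2\,\avg\sum_n|\bar\theta_n-\xi|+O(h^2).
\]
By Lemma \ref{lem:moments}, the right-hand side is at most
\[
\frac\kappa2\Bigl(R^2h\varepsilon+\frac{\Lambda h^2}\varepsilon\Bigr)+O(h^2)=\kappa R\Lambda^{1/2}h^{3/2}+O(h^2).\qedhere
\]
\end{proof}

\begin{remark}
One extra variable removes the boundary layers. Use the functional $\sum W(x_n,x_{n+1})/\ell_n$ with $\ell_0=h(1+\xi)$, $\ell_{N-1}=h(1-\xi)$ and all other $\ell_n=h$, and minimize over $\xi\in[-1/2,1/2]$ as well as over the nodes. Sampling $\gamma$ on this grid gives the value $d^2+\sum\ell_ne(\sigma_n,\ell_n)$. By Proposition \ref{prop:local}(i),(ii), its average over $\xi$ is $d^2+O(h^{2\beta})$. In $\cP_1$ the modified minimum is therefore at most $d^2+CN^{-2}$.
\end{remark}

\section{Lower bounds}\label{sec:lower}

\subsection{Model metrics}\label{sec:model}
For a bounded smooth function $f\ge0$ on $\R^D$, let $g^f$ be the metric with matrix $\diag(1+f,1,\dots,1)$. Suppose that $f$ depends only on the first $j$ coordinates and that the endpoints lie in $\R^j\times\{0\}$. Projection onto this subspace does not increase the continuous or the discrete energy, so we may compute in $\R^j$. If the first coordinates of the nodes are $hy_n$, with $y_0=0$ and $y_N=N$, then
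\begin{equation}\label{eq:flat}
N\sum_n(hy_{n+1}-hy_n)^2=1+h\sum_n\delta_n^2,\qquad\text{where }\delta_n:=y_{n+1}-y_n-1.
\end{equation}

To move a model into $\cP_\alpha$, we replace its matrix $H$ by $c_1H(\cdot/s)$ and dilate the endpoint sets by $s$. This multiplies all energies and squared lengths by $c_1s^2$. We use two choices of $s$.
\begin{enumerate}
\item[(S1)] Let $s=K/2$. There is $c_0>0$ such that the rescaled problem lies in $\cP_\alpha$ whenever the model has $d\le2$, $f\le c_0$, and $f$ satisfies \eqref{eq:holder} with $c_0$ in place of $L_H$.
\item[(S2)] For $\alpha=1$, put $\lambda_0=\Lambda/R^2=L_HK/c_1$ and
\[
s=\frac K{1+\lambda_0h},\qquad\lambda=\frac{\lambda_0}{1+\lambda_0h}.
\]
If $f$ is $\lambda$-Lipschitz, $f\le\lambda h$ and $d\le1+\lambda_0h$, then the rescaled problem lies in $\cP_1$ for large $N$. Here $c_1s^2=R^2+O(h)$ and $\lambda=\Lambda/R^2+O(h)$.
\end{enumerate}
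When applying (S1) we use the following interpolation fact. If $0<\ell\le1$ and the derivatives of $f$ of order $j$ are bounded by $A\ell^{-j}$ for $0\le j\le\lceil\alpha\rceil$, then $f$ satisfies \eqref{eq:holder} with constant $CA\ell^{-\alpha}$.

\subsection{Boundary layers}
The following inequality is the counterpart of the construction in Section \ref{sec:upper}. Equality holds for each profile $\theta=|\xi|-r_\xi$ on $[0,\sqrt2/\varepsilon]$, which explains why the upper and lower constants agree.

\begin{lemma}\label{lem:ineq}
Let $\varepsilon>0$, and let $\theta\colon[0,T]\to\R$ be Lipschitz with $\theta(0)=0$. Then
\[
\varepsilon^2\int_0^T\Bigl(|\theta(y)|-\frac{\varepsilon^2y^2}4\Bigr)_+dy\le\int_0^T\theta'(y)^2\,dy.
\]
\end{lemma}

\begin{proof}
Let $A=\{y\in[0,T]:|\theta(y)|>\varepsilon^2y^2/4\}$, and let $M(t)$ be the measure of $A\cap[t,T]$. By Fubini's theorem and Young's inequality,
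\[
\varepsilon^2\int_A|\theta|\le\varepsilon^2\int_0^T|\theta'|M\le\int_0^T(\theta')^2+\frac{\varepsilon^4}4\int_0^TM^2.
\]
The lemma follows, because
\[
\int_0^TM^2=\int_A\int_A\min\{y,z\}\,dz\,dy=2\int_A\int_{A\cap[0,y]}z\,dz\,dy\le\int_Ay^2\,dy.\qedhere
\]
\end{proof}

Let $\varepsilon,\eta\in(0,1]$ with $N\varepsilon\ge3$. For $y\in\R$ define
\[
b(y):=\Bigl(\frac12-\frac{\varepsilon^2y^2}4\Bigr)_++\Bigl(\frac12-\frac{\varepsilon^2(N-y)^2}4\Bigr)_+,\qquad
\varphi(y):=\min\{\dist(y,\Z),\,b(y)\}.
\]
The two summands of $b$ have disjoint supports, and $b$ is $\varepsilon$-Lipschitz. Let $\varphi_\eta$ be the convolution of $\varphi$ with a standard even mollifier supported in $[-\eta,\eta]$. Then $\varphi_\eta$ is $1$-Lipschitz, $0\le\varphi_\eta\le1/2$, and $|\varphi_\eta-\varphi|\le\eta$. It vanishes at distance more than $\sqrt2/\varepsilon+1$ from $\{0,N\}$.

\begin{proposition}\label{prop:layer}
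For the metric $g^f$ on $\R$ with $f(x)=\varepsilon^2\varphi_\eta(Nx)$ and the endpoints $0$ and $1$,
\[
m_N-d^2\ge h\varepsilon\bigl(\kappa-C(\varepsilon+\eta)\bigr),
\]
where $C$ is an absolute constant.
\end{proposition}

\begin{proof}
All constants in this proof are absolute.

Step 1: the continuous minimum. For a constant $b_0\in[0,1/2]$, the integral of $\min\{\dist(y,\Z),b_0\}$ over a unit interval is $b_0-b_0^2$. On each interval $[n,n+1]$ the function $b$ varies by at most $\varepsilon$, and only $O(1/\varepsilon)$ of these intervals meet the support of $b$ or of $\varphi_\eta$. Hence
\[
\int_0^N\varphi_\eta=\int_0^N(b-b^2)+O\Bigl(1+\frac\eta\varepsilon\Bigr),\qquad
\int_0^Nb^2=\frac2\varepsilon\int_0^{\sqrt2}\Bigl(\frac12-\frac{t^2}4\Bigr)^2dt=\frac\kappa\varepsilon.
\]
Testing the energy with the curve $t\mapsto t$ gives
\begin{equation}\label{eq:layer-cont}
d^2\le1+\int_0^1f\le1+h\varepsilon^2\int_0^Nb-\kappa h\varepsilon+Ch\varepsilon(\varepsilon+\eta).
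\end{equation}

Step 2: an a priori bound. Write a discrete minimizer as $x_n=hy_n$ with $y_n=n+\theta_n$. By \eqref{eq:flat},
\begin{equation}\label{eq:layer-sum}
N(m_N-1)=\sum_n\Bigl(\delta_n^2+\varepsilon^2\varphi_\eta(\bar y_n)(1+\delta_n)^2\Bigr).
\end{equation}
Comparison with the uniform grid shows that this sum is at most $C\varepsilon$. In particular, $\sum\delta_n^2\le C\varepsilon$. Put $k=\lfloor\sqrt2/\varepsilon\rfloor<N/2$. The Cauchy--Schwarz inequality gives
\[
\sum_{n<k}|\delta_n|\le C,\qquad\text{and hence}\qquad\max_{n\le k}|\theta_n|\le C.
\]

Step 3: the discrete minimum. Let $\theta(y)$ be the piecewise linear function with $\theta(n)=\theta_n$. For $n<k$ and $y\in[n,n+1]$, we have $\bar y_n=n+\frac12+\bar\theta_n$, and so
\[
\dist(\bar y_n,\Z)\ge\tfrac12-|\theta(y)|-|\delta_n|,\qquad b(\bar y_n)\ge b(y)-C\varepsilon.
\]
Also $\varphi_\eta(\bar y_n)(1+\delta_n)^2\ge\varphi(\bar y_n)-\eta-|\delta_n|$. Since $b(y)=\frac12-\varepsilon^2y^2/4$ on $[0,k]$, it follows that
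\[
\varphi_\eta(\bar y_n)(1+\delta_n)^2\ge b(y)-\Bigl(|\theta(y)|-\frac{\varepsilon^2y^2}4\Bigr)_+-2|\delta_n|-C\varepsilon-\eta.
\]
Integrate over $y\in[n,n+1]$ and sum over $n<k$. Because $\sum_{n<k}\delta_n^2=\int_0^k(\theta')^2$, Lemma \ref{lem:ineq} shows that the first $k$ terms of \eqref{eq:layer-sum} add up to at least
\[
\varepsilon^2\int_0^kb-C\varepsilon(\varepsilon+\eta).
\]
The symmetry $y\mapsto N-y$ gives the same bound for the last $k$ terms. The remaining terms are non-negative, and $\int_k^{N-k}b\le1$. Therefore
\[
m_N\ge1+h\varepsilon^2\int_0^Nb-Ch\varepsilon(\varepsilon+\eta).
\]
Subtracting \eqref{eq:layer-cont} completes the proof.
\end{proof}

\subsection{A resonant metric in dimension one}
Choose $z\in(\pi,3\pi/2)$ with $z\cot z=2$. For this frequency, the first-order effect of the oscillation on the discrete energy is a telescoping sum.

\begin{proposition}\label{prop:resonant}
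Let $f(x)=\varepsilon(1+\cos(2zNx))$ on $\R$, with the endpoints $0$ and $1$. If $\varepsilon>0$ is smaller than an absolute constant, then
\[
m_N-d^2\ge\frac{\varepsilon^2}8-C(\varepsilon^3+\varepsilon h),
\]
where $C$ is absolute.
\end{proposition}

\begin{proof}
The function
\[
\psi(\delta):=(1+\delta)^2-\frac{\sin(z(1+\delta))}{\sin z}
\]
satisfies $\psi(0)=\psi'(0)=0$ and has bounded second derivative. Thus $|\psi(\delta)|\le C\delta^2$ for all $\delta\in\R$. For arbitrary nodes $hy_n$,
\[
\cos(2z\bar y_n)(1+\delta_n)^2=\frac{\sin(2zy_{n+1})-\sin(2zy_n)}{2\sin z}+\cos(2z\bar y_n)\psi(\delta_n).
\]
By \eqref{eq:flat}, the discrete energy is therefore at least
\[
(1+\varepsilon)\Bigl(1+h\sum_n\delta_n^2\Bigr)-C\varepsilon h-C\varepsilon h\sum_n\delta_n^2\ge1+\varepsilon-C\varepsilon h.
\]
On the other hand, $\int_0^1f=\varepsilon+O(\varepsilon h)$ and $\int_0^1f^2=\frac32\varepsilon^2+O(\varepsilon^2h)$. Expanding the square root gives
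\[
d^2=\Bigl(\int_0^1\sqrt{1+f}\Bigr)^2=1+\varepsilon-\frac{\varepsilon^2}8+O(\varepsilon^3+\varepsilon h).\qedhere
\]
\end{proof}

\subsection{A winding valley in dimension two}
In the next example, the midpoints of the segments must follow a sine curve whose period is four steps. A polygon that does so has more energy than the sine curve itself.

Let $\eta\in(0,1/2)$ be a small absolute constant, chosen below. Fix a smooth function $\chi\colon\R\to[0,1]$ with $\chi(0)=0$ and $\chi(t)=1$ for $|t|\ge\eta$. For $\varepsilon>0$ define
\[
w(x_1):=\varepsilon h\sin\frac{\pi Nx_1}2,\qquad f(x_1,x_2):=24\,\varepsilon^2\chi\Bigl(\frac{x_2-w(x_1)}{\varepsilon h}\Bigr).
\]

\begin{proposition}\label{prop:valley}
If $\varepsilon$ and $h$ are smaller than an absolute constant, then the metric $g^f$ on $\R^2$ with the endpoints $(0,0)$ and $(1,w(1))$ satisfies
\[
m_N-d^2\ge\varepsilon^2/5.
\]
\end{proposition}

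\begin{proof}
The function $f$ vanishes on the graph of $w$, so
\[
d^2\le1+\int_0^1(w')^2=1+\frac{\pi^2}8\varepsilon^2\le1+\frac54\varepsilon^2.
\]
Write arbitrary admissible nodes as $(hy_n,\varepsilon hz_n)$, and put
\[
u_n=z_{n+1}-z_n,\qquad r_n=\bar z_n-\sin(\pi\bar y_n/2).
\]
By \eqref{eq:flat}, the discrete energy is $1+h\sum T_n$, where
\[
T_n:=\delta_n^2+24\varepsilon^2\chi(r_n)(1+\delta_n)^2+\varepsilon^2u_n^2.
\]
We claim that any four consecutive terms add up to at least $6\varepsilon^2$. Relabel their indices as $j=0,1,2,3$.

If $|\delta_j|>\eta$ for some $j$, then $T_j\ge\eta^2\ge6\varepsilon^2$ for small $\varepsilon$. If all $|\delta_j|\le\eta$ and $|r_j|\ge\eta$ for some $j$, then $T_j\ge24\varepsilon^2(1-\eta)^2\ge6\varepsilon^2$.

In the remaining case, all $|\delta_j|$ and $|r_j|$ are at most $\eta$, and $|\bar y_{j+1}-\bar y_j-1|\le\eta$ for $j=0,1,2$. With $t=\pi\bar y_1/2$, this gives
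\[
(\bar z_0,\bar z_1,\bar z_2,\bar z_3)=(-\cos t,\ \sin t,\ \cos t,\ -\sin t)+O(\eta).
\]
Since $u_j+u_{j+1}=2(\bar z_{j+1}-\bar z_j)$,
\begin{align*}
u_2-u_0&=2(\bar z_2-2\bar z_1+\bar z_0)=-4\sin t+O(\eta),\\
u_3-u_1&=2(\bar z_3-2\bar z_2+\bar z_1)=-4\cos t+O(\eta),
\end{align*}
with absolute implied constants. Consequently
\[
\sum_{j=0}^3u_j^2\ge\frac{(u_2-u_0)^2+(u_3-u_1)^2}2=8+O(\eta).
\]
We fix $\eta$ so that the right-hand side is at least $6$. This proves the claim.

It follows that $m_N\ge1+6\varepsilon^2h\lfloor N/4\rfloor\ge1+\frac32(1-3h)\varepsilon^2$. Comparing with the bound for $d^2$ proves the proposition.
\end{proof}

\subsection{Proof of the lower bounds}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:lip}]
Let $\lambda$ be as in (S2), and apply Proposition \ref{prop:layer} with $\varepsilon=\eta=(\lambda h)^{1/2}$. For large $N$ we have $\varepsilon\le1$ and $N\varepsilon\ge3$. The function $f$ is $\lambda$-Lipschitz and $f\le\lambda h/2$, so $d\le1+\lambda_0h$. The rescaled problem thus lies in $\cP_1$ and has single points as endpoints. For this problem,
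\[
m_N-d^2\ge c_1s^2\lambda^{1/2}h^{3/2}\bigl(\kappa-Ch^{1/2}\bigr)=\kappa R\Lambda^{1/2}h^{3/2}+O(h^2).\qedhere
\]
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:holder}]
In each of the following cases, $c_*>0$ is a constant small enough for (S1) to apply, and the endpoints are single points.

Let $\alpha<2$. In Proposition \ref{prop:layer}, fix $\eta$ with $C\eta\le\kappa/4$ and take $\varepsilon^2=c_*h^\alpha$. Then $\varepsilon\to0$ and $N\varepsilon\to\infty$. The $j$-th derivative of $f$ is $O(\varepsilon^2h^{-j})$ for $j\le2$, so $f$ satisfies \eqref{eq:holder} with constant $Cc_*$. We obtain $m_N-d^2\ge ch^{1+\alpha/2}$.

Let $\alpha<1$ and $D=1$. In Proposition \ref{prop:resonant}, take $\varepsilon=c_*h^\alpha$. The H\"older seminorm of $f$ is at most $Cc_*$, and $\varepsilon h=o(\varepsilon^2)$. We obtain $m_N-d^2\ge ch^{2\alpha}=ch^{2\beta}$.

Let $\alpha<1$ and $D\ge2$. In Proposition \ref{prop:valley}, take $\varepsilon=c_*h^\beta$. We have $f\le24\varepsilon^2$ and $|\nabla f|\le C\varepsilon^2/(\varepsilon h)$. The H\"older seminorm of $f$ is therefore at most $C\varepsilon^2(\varepsilon h)^{-\alpha}=Cc_*^{2-\alpha}$. We obtain $m_N-d^2\ge ch^{2\beta}$.

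Finally, let $\alpha=2$. Fix a smooth compactly supported function $\psi\ge0$ on $\R$ with $\psi(x)=5-x^2$ on $[-2,2]$. Define $f$ by $\sqrt{1+f}=a:=1+c_*\psi\le2$, and take the endpoints $0$ and $1$. A discrete minimizer satisfies $\sum|x_{n+1}-x_n|\le m_N^{1/2}\le2$, so its nodes lie in $[-2,2]$. There $a$ is quadratic, and
\[
W(x_n,x_{n+1})^{1/2}=\Bigl|\int_{x_n}^{x_{n+1}}a\Bigr|+\frac{c_*}{12}|x_{n+1}-x_n|^3.
\]
By the Cauchy--Schwarz and H\"older inequalities,
\[
m_N^{1/2}\ge\sum_nW(x_n,x_{n+1})^{1/2}\ge d+\frac{c_*h^2}{12}.
\]
Hence $m_N-d^2\ge ch^2$.

By \eqref{eq:beta}, these cases give $\sup_{\cP_\alpha}(m_N-d^2)\ge ch^\rho$ for every $\alpha$ and $D$.
\end{proof}

\begin{remark}
The constant in \eqref{eq:known} is allowed to depend on $d$, $X^{(0)}$ and $X^{(1)}$. The exponent $3/2$ remains optimal when these data are fixed. Choose $s$ with $c_1s^2<R^2<c_2s^2$, and use Proposition \ref{prop:layer} with $\varepsilon^2=c_*h$ and $\eta=\varepsilon$. Rescale by $s$, and multiply the metric by the constant that makes $d=R$. For small $c_*$ and large $N$ the resulting problem lies in $\cP_1$. Its endpoints do not depend on $N$, and $m_N-d^2\ge cN^{-3/2}$.
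\end{remark}

\begin{remark}\label{rem:other}
There is no corresponding gain in the opposite direction. The function $f(x)=c_*h^\alpha(1+\cos2\pi Nx)$ vanishes at the midpoints of the uniform grid on $[0,1]$. Hence $m_N=1$, while $d^2\ge1+ch^\alpha$. By (S1), $\sup_{\cP_\alpha}(d^2-m_N)\ge cN^{-\alpha}$.

There is also no gain for the left-endpoint rule, which uses $g_{x_n}$ in place of $g_{\bar x_n}$. Repeat the construction for $\alpha=2$ with $\psi(x)=3-x$ on $[-2,2]$. For a minimizer of the left-endpoint energy,
\[
\sum_na(x_n)|x_{n+1}-x_n|\ge\sum_na(x_n)(x_{n+1}-x_n)=d+\frac{c_*}2\sum_n(x_{n+1}-x_n)^2\ge d+\frac{c_*}{2N}.
\]
So for this fixed smooth metric, the left-endpoint minimum exceeds $d^2$ by at least $c/N$.
\end{remark}

\section{Energy and length of the reconstructed curves}\label{sec:recon}

In this section $\alpha=1$. We first sharpen \cite[Proposition 7.9]{Kit25} in the case of minimizers.

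\begin{proposition}\label{prop:defect}
For every triple in $\cP_1$ and every global discrete minimizer,
\[
\bigl|\energy^g(\pl)-m_N\bigr|\le\frac{\Lambda h}4+Ch^2.
\]
\end{proposition}

\begin{proof}
Put $q_n=NW(x_n,x_{n+1})^{1/2}$ and $Q=h\sum q_n$. Then
\[
m_N=h\sum_nq_n^2,\qquad Q^2\le m_N,\qquad|x_{n+1}-x_n|\le c_1^{-1/2}hq_n.
\]
As in \cite{Kit25}, the Lipschitz bound and $\int_0^1|t-\frac12|\,dt=\frac14$ give
\begin{equation}\label{eq:cubes}
\bigl|\energy^g(\pl)-m_N\bigr|\le\frac{L_HN}4\sum_n|x_{n+1}-x_n|^3\le\frac{L_Hh}{4c_1^{3/2}}\cdot h\sum_nq_n^3.
\end{equation}
Theorem \ref{thm:lip} implies $m_N\le d^2+Ch$. Since $|g_x(u,u)^{1/2}-g_y(u,u)^{1/2}|\le C|x-y||u|$, we also have
\[
d\le\length^g(\pl)\le Q+C\sum_n|x_{n+1}-x_n|^2\le Q+Ch.
\]
Thus $Q^2\ge d^2-Ch$, and
\[
h\sum_n(q_n-Q)^2=m_N-Q^2\le Ch.
\]
In particular, $|q_n-Q|\le C$ for every $n$. Expanding about $Q$ yields
\[
h\sum_nq_n^3=Q^3+3Qh\sum_n(q_n-Q)^2+h\sum_n(q_n-Q)^3\le R^3+Ch.
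\]
Insert this into \eqref{eq:cubes}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:recon}]
Since $d^2\le\length^g(\pl)^2\le\energy^g(\pl)$, the three upper bounds follow from Proposition \ref{prop:defect} and Theorem \ref{thm:lip}.

For the lower bounds, let $\lambda$ be as in (S2), and define
\[
S:=(-\infty,-h/2]\cup h\bigl(\Z+\tfrac12\bigr),\qquad f_0(x):=\lambda\dist(x,S).
\]
Let $f$ be a mollification of $f_0$ with $|f-f_0|\le h^3$. Then $f$ is $\lambda$-Lipschitz and $0\le f\le\lambda h/2$. Take $X^{(0)}=\{0\}$. For the metric $g^f$, the uniform grid from $0$ to $1$ has discrete energy at most $1+h^3$, because its midpoints lie in $S$. The squared distance from $0$ to $1$ is
\begin{equation}\label{eq:right}
\Bigl(\int_0^1\sqrt{1+f}\Bigr)^2=1+\frac{\lambda h}4+O(h^2).
\end{equation}
With $X^{(1)}=\{1\}$ we therefore have $d^2-m_N\ge\lambda h/4-Ch^2$.

Next, take $X^{(1)}=\{1,\,-1-h^2\}$. A sequence that ends at $-1-h^2$ has discrete energy at least $(1+h^2)^2>1+h^3$. So every discrete minimizer ends at $1$, and $\length^{g^f}(\pl)^2$ is at least the quantity in \eqref{eq:right}. On the other hand, $f\le h^3$ on $(-\infty,-h/2]$, which gives
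\[
d\le\int_{-1-h^2}^0\sqrt{1+f}=1+O(h^2).
\]
Hence
\[
\energy^{g^f}(\pl)-d^2\ge\length^{g^f}(\pl)^2-d^2\ge\frac{\lambda h}4-Ch^2.
\]
In both cases $d\le1+\lambda_0h$, so (S2) applies. Rescaling turns $\lambda h/4$ into $\Lambda h/4+O(h^2)$.
\end{proof}

\begin{remark}
For $\alpha\ne1$ we have determined the order of $\sup_{\cP_\alpha}(m_N-d^2)$ but not its leading constant. We have also not determined the constant in the last two lines of Theorem \ref{thm:recon} when both endpoint sets are single points.
\end{remark}

\end{document}
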